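\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cY}{\mathcal Y}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dev}{\operatorname{dev}}

\title{Size-Independent Fast Rates for Deep Physics-Informed Neural Networks for the Incompressible Navier-Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the generalization error of Physics-Informed Neural Networks (PINNs) of any depth for the $(d+1)$-dimensional incompressible Navier-Stokes equations, with all weights and biases trainable. Under operator and Frobenius norm constraints, the square roots of the population and empirical risks on $N$ collocation points differ by $\widetilde O(N^{-1/2})$, uniformly over the class. Neither the widths nor the dimension appear in the bound. A net that fits its collocation points therefore has risk $\widetilde O(1/N)$, and we show that this rate and its dependence on the viscosity are optimal up to logarithms. The earlier size-independent analysis of this problem treated depth $2$, with a frozen output layer, at the rate $N^{-1/2}$. For periodic flows we also bound the distance to the true solution. The proofs rest on a new covering bound for deep nets. For ordinary nets with Lipschitz activations, it improves the accuracy dependence in a recent sample complexity bound of Shamir from $\epsilon^{-4}$ to the optimal $\epsilon^{-2}$, at a cost quadratic in the depth.
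\end{abstract}

\section{Introduction}

Neural networks offer a mesh-free way of solving Partial Differential Equations (PDEs). In the PINN framework \cite{lagaris,raissi}, a net is trained to make the residual of the equation small at finitely many collocation points. Two questions then arise. Is the residual also small away from these points? And if so, is the net close to the solution? For the Navier-Stokes equations, the nets used in practice are deep and fully trained \cite{jin}, so one wants answers that cover such nets without counting their parameters.

Mishra and Molinaro \cite{mishra} approached both questions through PDE stability and quadrature estimates. Error estimates for Navier-Stokes were proved in \cite{biswas,deryck}. The finite-sample bounds of \cite{deryck} allow any depth, but they depend on the size of the net and their rate deteriorates with the dimension.

For linear second-order PDEs, Hu et al.\ \cite{hu} bounded the Rademacher complexity of deep PINNs. Fast rates are known for linear elliptic equations \cite{lu,xu}, where the statistical error is of order $1/N$ times the number of parameters, up to logarithms.

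The starting point of this work is the paper of Andre-Sloan, Kumar, Frangi and Mukherjee \cite{source}. For Navier-Stokes with the Huber loss, they state a bound $C_r/\sqrt{N_r}+C_0/\sqrt{N_0}$ on the expected worst-case generalization error, where $N_r$ and $N_0$ count the interior and initial points. Their constants involve neither the width nor the dimension explicitly. Their nets have depth $2$ and a frozen output layer. They leave open the extension to deeper nets and a finite-sample guarantee for the solution itself.

Subsequently, Hashimoto and Iwata \cite{hashimoto} treated deep nets and nonlinear PDEs using Koopman operators. Their bounds concern residuals averaged against test functions, and, as they note, diverge in the limit that gives the pointwise PINN loss.

\subsection{Summary of Results}

\begin{theorem*}[{\bf Informal Statement of Theorem~\ref{thm:main}}]
Consider nets of depth $L$ and arbitrary widths whose layers have bounded operator and Frobenius norms. Let $R$ and $\hat R$ be the population and empirical PINN risks for $(d+1)$-Navier-Stokes, with the Huber or the squared loss. With high probability, every such net satisfies
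\[
\big|\sqrt R-\sqrt{\hat R}\big|\le \widetilde O\Big(\frac{C_r}{\sqrt{N_r}}+\frac{C_0}{\sqrt{N_0}}\Big),
\qquad\text{and hence}\qquad
R\le 2\hat R+\widetilde O\Big(\frac{C_r^2}{N_r}+\frac{C_0^2}{N_0}\Big).
\]
The constants involve neither the widths nor $d$. They are bounded by polynomials of fixed degree in $L$, the product of the operator norms, the individual Frobenius norms and the norms of the data. The constant $C_r$ is affine in the viscosity.
\end{theorem*}

Here $\widetilde O$ hides logarithms, which are also free of the widths and of $d$. The theorem goes beyond \cite{source} in allowing any depth, trainable output layers and the squared loss, and in giving the rate $1/N$ when the training loss is small. It also covers depth-$2$ nets under constraints of the kind used in \cite{source}. In return we assume bounded data, and when the training loss is of order one we recover the rate $N^{-1/2}$ only up to logarithms. Remark~\ref{rem:source} explains why the particular constants of \cite{source} cannot be retained.

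Theorem~\ref{thm:lower} gives a lower bound that matches in the sample sizes and the viscosity. Theorem~\ref{thm:solution} bounds the distance to the true periodic solution. Theorem~\ref{thm:plain} is the consequence for ordinary deep nets.

\subsubsection{Organization}

Section~\ref{sec:norm} reviews norm-based bounds and the ideas we borrow. Section~\ref{sec:setup} fixes the setup and Section~\ref{sec:results} states the results. Section~\ref{sec:proof} derives them from six lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:conclusion} lists open questions.

\subsection{Norm-Based Complexity of Deep Nets}\label{sec:norm}

A bound of the above form was not available even for nets that are not differentiated. Bounds using Frobenius norms alone contain their product over all layers \cite{golowich}. Bounds that also use operator norms avoid this product, but most of them depend on the width, either directly \cite{neyshabur,dg19} or through $(2,1)$-norms \cite{bartlett}. Operator norms alone do not suffice \cite{vardi}. Very recently, Shamir \cite{shamir} obtained a width-free bound in which only the Frobenius norms of adjacent layers are multiplied. Its rate is $N^{-1/4}$.

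Like \cite{shamir}, we compress one layer at a time by sampling neurons according to their incoming and outgoing weights, and we cover the dilations of the activation. The sampling goes back to Maurey \cite{pisier}. To reach the rate $N^{-1/2}$, we sample many neurons at low precision and few at high precision. This is the principle of multilevel Monte Carlo \cite{giles}, and Daniely and Granot \cite{dg24} used a related device for two-layer nets. The step that makes it work at any depth is to shrink every approximation towards zero. The compressed layer then has roughly the norm of the true layer, so Frobenius norms do not accumulate.

Rates that improve with the training loss were obtained from sup-norm covers by Srebro, Sridharan and Tewari \cite{srebro}, and the square-root form appears in \cite{zhou}. We use this form because it lets the $d$ components of the residual combine in $\ell_2$.

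\section{Mathematical Setup}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm. The letter $C$ denotes an absolute constant that may change between occurrences.

\begin{definition}[{\bf Loss}]
For $\delta\in(0,\infty]$, let $\ell_\delta(y)=y^2/2$ if $|y|\le\delta$, and $\ell_\delta(y)=\delta|y|-\delta^2/2$ otherwise. This is the Huber loss for $\delta<\infty$ and the squared loss for $\delta=\infty$.
\end{definition}

\subsection{PINN Loss for $(d+1)$-Navier-Stokes}

For a viscosity $\nu\ge0$, the equations for the velocity $u$ and the pressure $p$ are
\begin{equation}\label{eq:ns}
r:=\partial_tu+(u\cdot\nabla)u+\nabla p-\nu\nabla^2u=0,\qquad \nabla\cdot u=0,\qquad u(\cdot,0)=f_0 .
\end{equation}

\begin{definition}[{\bf Neural Network}]\label{def:net}
A net of depth $L\ge2$ maps $z=(x,t)\in\R^{d+1}$ to $(u,p)=g_L\in\R^{d+1}$ by
\[
g_1=W_1z+b_1,\qquad g_{l+1}=W_{l+1}\sigma_l(g_l)+b_{l+1}.
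\]
The hidden widths are arbitrary, and $\bar W_l=[W_l\ \ b_l]$. The activations $\sigma_l$ are fixed and act coordinatewise. Each is $1$-Lipschitz with $\sigma_l(0)=0$, and $\sigma_l',\sigma_l''$ are $K$-Lipschitz for some $K\ge1$.
\end{definition}

Any activation with $\sigma,\sigma',\sigma''$ Lipschitz, as in \cite{source}, takes this form after subtracting $\sigma(0)$ and rescaling. Both changes are absorbed by the next layer. We do not need $\sigma$ to be bounded.

\begin{definition}[{\bf Collocation Points}]
We draw independently $N_r$ points $z_i\sim\cD_1$ and $N_0$ points $x_j\sim\cD_2$. Both distributions are supported in the Euclidean ball of radius $C_z$. We assume that $|f_{0,k}|\le\phi_k$ on the support of $\cD_2$, with $\sum_{k=1}^d\phi_k^2\le B_0^2$. We put $B=(C_z^2+L+1)^{1/2}$.
\end{definition}

\begin{definition}[{\bf Empirical and Population Risk}]
For $\lambda_0,\lambda_1>0$, the empirical risk of a net with residual $r$ is
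\[
\hat R=\frac1{N_r}\sum_{i=1}^{N_r}\Big(\sum_{k=1}^d\ell_\delta(r_k(z_i))+\lambda_0\ell_\delta(\nabla\cdot u(z_i))\Big)
+\frac{\lambda_1}{N_0}\sum_{j=1}^{N_0}\sum_{k=1}^d\ell_\delta\big(u_k(x_j,0)-f_{0,k}(x_j)\big).
\]
The population risk $R$ is the expectation of $\hat R$ for a fixed net.
\end{definition}

\begin{definition}[{\bf Classes of Weights}]\label{def:class}
Given $s_l,\kappa_l\ge1$, the class $\cC_{\rm deep}$ consists of the nets with
\[
\|\bar W_l\|_\op\le s_l,\qquad \|\bar W_l\|_F\le\kappa_ls_l\qquad(1\le l\le L).
\]
We put $S=s_1\cdots s_L$ and $Q=\kappa_{L-1}+\sum_{l=1}^{L-2}\kappa_l\kappa_{l+1}$.

Given $B_w\ge1$ and $B_a>0$, the class $\cC_{\rm sh}$ consists of the depth-$2$ nets in which every row of $\bar W_1$ has norm at most $B_w$, and the norms of the columns of $\bar W_2$ sum to at most $B_a$.
\end{definition}

\section{Main Results on Generalization Error for $(d+1)$-Navier-Stokes}\label{sec:results}

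\begin{theorem}[{\bf Size-Independent Upper Bound}]\label{thm:main}
Let $\cC$ be one of the two classes above. For $\cC_{\rm deep}$, put $M=SB$, $D=5KLS$ and
\[
A_r=\kappa_1\kappa_LMD\big(2+\sqrt{\lambda_0}+\kappa_LM+\nu\kappa_1D\big),\quad A_0=\kappa_LM,\quad
\Gamma(N)=\sqrt L\,Q\log^{13/2}(3NKQ).
\]
For $\cC_{\rm sh}$, put $M=B_wB$ and
\[
A_r=B_aB_w\big(2+\sqrt{\lambda_0}+B_aM+\nu KB_w\big),\quad A_0=B_aM,\quad \Gamma(N)=KM\log^{7/2}(3N).
\]
For $\eta\in(0,1)$ let $\varepsilon(N)=\big(\Gamma(N)+\sqrt{\log(1/\eta)}\big)/\sqrt N$. With probability at least $1-\eta$,
\begin{equation}\label{eq:main}
\sup_{\cC}\big|\sqrt R-\sqrt{\hat R}\big|\le \cE:=C\Big(A_r\,\varepsilon(N_r)+\sqrt{\lambda_1}\,(A_0+B_0)\,\varepsilon(N_0)\Big).
\end{equation}
On this event, every net in $\cC$ satisfies $|R-\hat R|\le2\cE\sqrt{\hat R}+\cE^2$ and $R\le2\hat R+2\cE^2$.
\end{theorem}

The proof also shows that $2\hat R\le A_r^2+\lambda_1(A_0+B_0)^2$. Integrating the tail bound therefore gives $\E\sup_\cC|R-\hat R|=\widetilde O(N_r^{-1/2}+N_0^{-1/2})$, which controls the quantity studied in \cite{source} at every depth.

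\begin{remark}\label{rem:source}
Theorem 1 of \cite{source} measures the output weights through the signed sum of the velocity rows, and in that form it fails. Take $d=2$, one $\tanh$ neuron, velocity output weights $(1,-1)$, pressure weight $0$, $f_0=0$ and uniform collocation points. The inner weights $(0,0,0)$ and $(0,0,1)$ both meet the constraints of that theorem with its constants $B_{\mathbf a},B_{f_1},\dots,B_{f_5}$ arbitrarily small. Its bound is then arbitrarily small. But the first net has $\hat R=R$, and the second has the nonconstant loss $2\ell_\delta(\tanh'(t))$. So $\E\sup(\hat R-R)$ is at least the positive number $\E(\hat R-R)_+$ for the second net. The cause is the use of scalar contraction on a sum of $d$ losses. The class $\cC_{\rm sh}$ replaces the signed sums by norms.
\end{remark}

\begin{theorem}[{\bf Lower Bound}]\label{thm:lower}
Let $m\ge1$ be an integer, $d=4m$ and $N_r,N_0\ge m$. Take $L=2$, $\sigma_1=\tanh$, $s_1=s_2=1$, $\kappa_1=\kappa_2=2\sqrt m$, $f_0=0$ and the squared loss. There are $\cD_1,\cD_2$ with $C_z=1$ such that, with probability at least $1/9$, some net in $\cC_{\rm deep}$ has
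\[
\hat R=0\qquad\text{and}\qquad R\ge\frac m{40}\Big(\frac{1+\nu^2}{N_r}+\frac{\lambda_1}{N_0}\Big).
\]
For $m=1$ this net also lies in $\cC_{\rm sh}$ with $B_w=1$ and $B_a=4$.
\end{theorem}

Thus the dependence of \eqref{eq:main} on $N_r,N_0,\nu$ and $\lambda_1$ is optimal up to logarithms. Taking $m=N_r=N_0$ shows that the Frobenius constraints cannot be dropped.

\begin{theorem}[{\bf Distance to the True Solution}]\label{thm:solution}
Take the squared loss, and let $\cD_1,\cD_2$ be uniform on $[0,1]^{d+1}$ and $[0,1]^d$, with $C_z=\sqrt{d+1}$. Suppose that \eqref{eq:ns} has a solution $u^*\in C^2$, $p^*\in C^1$ for $t\in[0,1]$ that is $1$-periodic in space. Put $G_*=\sup\|\nabla u^*\|_\op$, $U_*=A_0+\sup|u^*|$ and
\[
C_*^2=2e^{2G_*+2}\max\big\{1,\ 1/\lambda_1,\ (7U_*^2+2G_*+3)/\lambda_0\big\}.
\]
On the event \eqref{eq:main}, every net in $\cC$ that is $1$-periodic in space satisfies
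\[
\|u-u^*\|_{L^2([0,1]^{d+1})}\le C_*\big(\sqrt{\hat R}+\cE\big).
\]
\end{theorem}

A net is periodic, for example, if $\sigma_1=\sin$ and the spatial weights of its first layer lie in $2\pi\mathbb Z$.

\begin{theorem}[{\bf Ordinary Deep Nets}]\label{thm:plain}
Let $\mathcal H$ be the class of scalar functions $x\mapsto W_L\sigma_{L-1}(\cdots\sigma_1(W_1x))$, of any widths, with $\|W_l\|_\op\le s_l$ and $\|W_l\|_F\le\kappa_ls_l$. Here $s_l>0$, $\kappa_l\ge1$, and the $\sigma_l$ need only be $1$-Lipschitz with $\sigma_l(0)=0$. For any $x_1,\dots,x_n$ in the Euclidean unit ball and independent uniform signs $\epsilon_i$,
\[
\E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\epsilon_ih(x_i)\le \frac{C\,S\sqrt L\,Q\,\log^{9/2}(3nQ)}{\sqrt n}.
\]
\end{theorem}

For $L\ge3$, put $\Sigma=\sum_{l\le L-2}(\kappa_l\kappa_{l+1})^2$. Then $Q^2\le4L\Sigma$, so the sample complexity at accuracy $\epsilon$ is $\widetilde O(L^2\Sigma\,(S/\epsilon)^2)$. Theorem 1 of \cite{shamir} gives $\widetilde O(\Sigma\,(S/\epsilon)^4)$ for the same class. Up to logarithms, ours is the smaller bound whenever $\epsilon<S/L$. The exponent $2$ is already necessary for linear predictors.

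\section{Generalization Bound for Solving the Navier-Stokes PDE}\label{sec:proof}

\subsection{An Outline of the Proof Technique}

Lemmas~\ref{lem:linear}--\ref{lem:gate} bound sup-norm covering numbers of networks whose neurons carry short vectors. Lemma~\ref{lem:jet} applies this to neurons that carry a value and two directional derivatives. Each component of the Navier-Stokes residual is a multiple of a convex combination of such quantities and their products, and these multiples are square-summable. Lemma~\ref{lem:dev} then controls all components at once.

Fix $n$ sample points and $q\le3$, and put $\xi=\log(3n)$. A \emph{signal} is a map $x:[n]\to\R^q$, with norm $\|x\|=\max_i|x(i)|$. An \emph{array} $Y$ is a finite list of signals, called its rows. Thus $Y(i)$ is a matrix with $q$ columns, and we put $\|Y\|=\max_i\|Y(i)\|_F$. For a matrix $V$, the array $VY$ is $i\mapsto VY(i)$. For a vector $c$, the array $c\otimes x$ has rows $c_ax$.

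\begin{definition}[{\bf Small Sets}]
For $\Gamma\ge1$, a set of signals of norm at most $1$ is \emph{$\Gamma$-small} if, for every $\epsilon\in(0,1]$, it has an $\epsilon$-net of cardinality at most $\exp(\Gamma^2/\epsilon^2)$.
\end{definition}

A net can be moved inside the set by doubling its radius. It follows that taking coordinates, or the union, pointwise products or averages of two scalar small sets, changes $\Gamma$ by at most an absolute factor.

The first lemma is a known bound of Zhang \cite{zhang}.

\begin{lemma}\label{lem:linear}
If $\|Y\|\le1$, then $\{v^\top Y:|v|\le1\}$ is $C\sqrt\xi$-small.
\end{lemma}

The next lemma is the main tool. Its second estimate involves the actual size $\mu$ of the signals, which can be far below $1$.

\begin{lemma}\label{lem:sparse}
Let $\cA$ be $\Gamma$-small and let $T\ge1$ be an integer. There is a family $\cY$ of arrays, with $\log|\cY|\le2T4^T\Gamma^2$, that has the following property. Let $(\pi_j)$ be a finite probability vector, let $x_j\in\cA$, and let $c_j$ lie in the unit ball of a Euclidean space. Put $\mu^2=\max_i\sum_j\pi_j|x_j(i)|^2$. Then some $Y\in\cY$ and some matrix $V$ satisfy
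\[
\Big\|\sum_j\pi_j\,c_j\otimes x_j-VY\Big\|\le15T\sqrt\xi\,2^{-T},\qquad
\|V\|_F\|Y\|\le T\big(3\mu+6\sqrt\xi\,2^{-T}\big).
\]
If every $c_j$ is the scalar $1$, then $V$ depends only on $T$.
\end{lemma}

\begin{lemma}\label{lem:hull}
The absolutely convex hull of a $\Gamma$-small set of scalar signals is $C\xi^2\Gamma$-small.
\end{lemma}

For $\Phi:\R^q\to\R^q$ and $\rho>0$, define the dilation $\Phi^\rho(y)=\Phi(\rho y)/\rho$. For $H\ge1$, an \emph{$H$-regular family of gates} is a set of $(1+1/L)$-Lipschitz maps $\R^q\to\R^q$ fixing $0$, with two further properties. It is closed under dilations, and for every $\epsilon\in(0,1]$ it has an $\epsilon$-net of cardinality at most $\exp(H/\epsilon^2)$ in the sup norm on the unit ball.

\begin{lemma}\label{lem:gate}
Fix $H$-regular families $\cG_1,\dots,\cG_{L-1}$. Fix an array $Y_1$ and a signal $\iota$, both of norm at most $1$. Let $\kappa_l\ge1$, with $\kappa_L=1$. Consider all sequences of arrays
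\[
G_1=U_1Y_1,\qquad G_{l+1}=U_{l+1}\boldsymbol\Phi_l(G_l)+b_{l+1}\otimes\iota,
\]
where $\boldsymbol\Phi_l$ applies to each row, pointwise, some gate from $\cG_l$. Require $\|U_l\|_F\le\kappa_l$ and $\|G_l\|\le1$ for all $l$, require $\|U_l\|_\op\le1$ and $|b_l|\le1$ for $l\ge2$, and let $G_L$ have one row. Then the set of all such $G_L$ is $C\sqrt L\,Q\,\zeta^{7/2}$-small, where $\zeta=H+\log(3nQ)$.
\end{lemma}

Now take the hidden layers of a net in $\cC_{\rm deep}$, followed by a single output row $\bar W_L$ of norm at most $s_L$. For a vector $v$ with $|v|\le s_1$, replace $g_1$ by $g_1+\omega v$, and let dots denote derivatives in $\omega$ at $0$. Let $\cJ$ be the set of all functions of $z$ of the form
\[
g_L/M,\qquad \dot g_L/(MD),\qquad \ddot g_L/(MD^2).
\]

\begin{lemma}\label{lem:jet}
On any $n$ points of norm at most $C_z$, the class $\cJ$ is $C\sqrt L\,Q\log^{7/2}(3nKQ)$-small.
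\end{lemma}

For $N$ independent points $z_i\sim\cD$, write $\|f\|_N^2=\frac1N\sum_if(z_i)^2$ and $\dev(f)=\big|\|f\|_{L^2(\cD)}-\|f\|_N\big|$. All our function classes are separable in the sup norm, so the suprema below are measurable.

\begin{lemma}\label{lem:dev}
Let a class $\cF$ of real functions be $\Gamma$-small on every $2N$ points. With probability at least $1-\eta$,
\[
\sup_{f\in\cF}\dev(f)\le C\big(\Gamma\log(3N)+\sqrt{\log(1/\eta)}\big)/\sqrt N .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Decomposing the residual.}
We first construct an absolutely convex class $\cF$ that is $C\Gamma(N)/\log(3N)$-small on every $2N$ points. It will have the property that, for each net in $\cC$, there are $a_k,a_k'\ge0$ with
\begin{equation}\label{eq:structure}
r_k\in a_k\cF,\quad \nabla\cdot u\in a_0\cF,\quad u_k\in a_k'\cF,\qquad
\lambda_0a_0^2+\sum_{k=1}^da_k^2\le A_r^2,\quad\sum_{k=1}^d(a_k')^2\le A_0^2 .
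\end{equation}

For $\cC_{\rm deep}$, let $\cF$ be the absolutely convex hull of $\cJ\cup\{ff':f,f'\in\cJ\}$. Lemmas~\ref{lem:hull} and~\ref{lem:jet} give the required smallness. Let $\alpha_ks_L$ be the norm of row $k$ of $\bar W_L$, and let $\beta_ms_1$ be the norm of column $m$ of $W_1$. Then $\alpha_k,\beta_m\le1$, $|\alpha|\le\kappa_L$ and $|\beta|\le\kappa_1$. Changing $z_m$ moves $g_1$ along column $m$ of $W_1$. Hence the derivative of order $j\in\{0,1,2\}$ in $z_m$ of output $k$ lies in $\alpha_k\beta_m^jMD^j\cJ$. Since $\sum_m\alpha_m\beta_m\le\kappa_1\kappa_L$, we obtain
\begin{gather*}
u_k\in\alpha_kM\cF,\qquad\partial_tu_k\in\alpha_kMD\cF,\qquad \partial_kp\in\beta_kMD\cF,\qquad \nabla\cdot u\in\kappa_1\kappa_LMD\cF,\\
(u\cdot\nabla)u_k\in\alpha_k\kappa_1\kappa_LM^2D\cF,\qquad \nabla^2u_k\in\alpha_k\kappa_1^2MD^2\cF .
\end{gather*}
Adding the coefficients and using the triangle inequality in $\ell_2$ gives \eqref{eq:structure}.

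For $\cC_{\rm sh}$, use the same construction with a different $\cJ$. It consists of the constant $1$ and the functions $\sigma_1(y)/M$, $\sigma_1'(y)$ and $\sigma_1''(y)/K$, where $y=\langle\bar w,(z,1)\rangle$ and $|\bar w|\le B_w$. These are bounded by $1$ and are $KM$-Lipschitz functions of $y/M$. By Lemma~\ref{lem:linear}, this $\cJ$ is $CKM\sqrt\xi$-small, and Lemma~\ref{lem:hull} again gives the smallness of $\cF$.

Let $\alpha_k$ be the $\ell_1$ norm of row $k$ of $\bar W_2$, and let $\beta_k=\sum_j|(W_2)_{d+1,j}(W_1)_{jk}|$. Minkowski's inequality gives $|\alpha|\le B_a$ and $|\beta|\le B_aB_w$. If $w\in\R^d$ and $|w|\le B_w$, then $\langle w,u\rangle$ is a combination of members of $\cJ$ whose coefficients have $\ell_1$ norm at most $B_aB_wM$. Differentiating neuron by neuron gives
\begin{gather*}
u_k\in\alpha_kM\cF,\qquad\partial_tu_k\in\alpha_kB_w\cF,\qquad\partial_kp\in\beta_k\cF,\qquad\nabla\cdot u\in B_aB_w\cF,\\
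(u\cdot\nabla)u_k\in\alpha_kB_aB_wM\cF,\qquad\nabla^2u_k\in\alpha_kKB_w^2\cF,
\end{gather*}
and \eqref{eq:structure} follows. The rest of the proof is common to both classes.

\paragraph{Taking the square root of the loss.}
Let $\psi_\delta=\sqrt{2\ell_\delta}$. This function is $1$-Lipschitz and vanishes at $0$. For $|y|\le1$ and $a>0$,
\[
\psi_\delta(ay)=a\,\psi_{\min(\delta/a,1)}(y),\qquad |\psi_\theta(y)-\psi_{\theta'}(y)|\le\sqrt{2|\theta-\theta'|}.
\]
The inequality holds because $\partial_\theta\ell_\theta(y)=(|y|-\theta)_+\le1$. Put $\psi\cF=\{\psi_\theta\circ f:0<\theta\le1,\ f\in\cF\}$. A grid in $\theta$ of mesh $\epsilon^2/8$ shows that passing from $\cF$ to $\psi\cF$ changes the smallness constant by an absolute factor.

\paragraph{Bounding the interior terms.}
By Lemma~\ref{lem:dev}, with probability at least $1-\eta/3$ we have $\dev\le C\varepsilon(N_r)$ on $\psi\cF$. By \eqref{eq:structure} and the homogeneity of $\dev$, every net then satisfies
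\begin{equation}\label{eq:interior}
\Big(\lambda_0\dev(\psi_\delta(\nabla\cdot u))^2+\sum_k\dev(\psi_\delta(r_k))^2\Big)^{1/2}\le CA_r\,\varepsilon(N_r).
\end{equation}

\paragraph{Bounding the initial condition term.}
A union bound over the components of $f_0$ would introduce $\log d$, so we allow some components to fail. Restrict $\cF$ to $t=0$ and put
\[
\cF_k=\big\{\tfrac12(f-\omega f_{0,k}/\phi_k):f\in\cF,\ 0\le\omega\le1\big\},
\]
with $0/0=0$. The smallness constant of $\cF_k$ is at most $C$ times that of $\cF$, and $u_k-f_{0,k}\in2(a_k'+\phi_k)\cF_k$.

Call $k$ \emph{bad} if $\sup_{\psi\cF_k}\dev>C\varepsilon(N_0)$. We have $\Gamma(N_0)\ge\sqrt{\log(3N_0)}$, so Lemma~\ref{lem:dev} lets us choose $C$ such that each $k$ is bad with probability at most $\eta/(3N_0)$. By Markov's inequality, $\sum_{k\text{ bad}}\phi_k^2\le B_0^2/N_0$ with probability at least $1-\eta/3$. Also, $\dev\le C\varepsilon(N_0)$ on $\psi\cF$ with probability at least $1-\eta/3$.

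Suppose both events hold. If $k$ is not bad, then $\dev(\psi_\delta(u_k-f_{0,k}))\le C(a_k'+\phi_k)\varepsilon(N_0)$. If $k$ is bad, then
\[
\dev(\psi_\delta(u_k-f_{0,k}))\le\dev(\psi_\delta(u_k))+2\phi_k\le Ca_k'\varepsilon(N_0)+2\phi_k .
\]
Therefore every net satisfies
\begin{equation}\label{eq:initial}
\Big(\sum_k\dev(\psi_\delta(u_k-f_{0,k}))^2\Big)^{1/2}\le C(A_0+B_0)\,\varepsilon(N_0).
\end{equation}

\paragraph{Combining the bounds.}
The number $\sqrt{2R}$ is the Euclidean norm of the vector of population $L^2$ norms of the $2d+1$ functions $\psi_\delta(r_k)$, $\sqrt{\lambda_0}\,\psi_\delta(\nabla\cdot u)$ and $\sqrt{\lambda_1}\,\psi_\delta(u_k-f_{0,k})$. The same holds for $\sqrt{2\hat R}$ with empirical norms. The reverse triangle inequality, \eqref{eq:interior} and \eqref{eq:initial} give \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $e_j$ be the standard basis of $\R^d$, and put $j'=j+2m$ for $j\le2m$. Let $\cD_1$ give mass $1/(2N_r)$ to each $(e_j,0)$ with $j\le m$. Let $\cD_2$ give mass $1/(2N_0)$ to each $e_j$ with $m<j\le2m$. Both put their remaining mass at the origin.

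Let $J\subseteq[2m]$ index the atoms that are never drawn. Each atom is drawn with probability at most $1/2$. By Markov's inequality and the independence of the two samples, with probability at least $1/9$ the set $J$ contains at least $m/4$ indices from each half of $[2m]$.

Set $u_j=\tanh x_{j'}$ and $u_{j'}=\tanh x_j$ for $j\in J$, and set all other outputs to zero. This net has $W_1=[I_d\ \ 0]$, a partial permutation matrix $W_2$ and no biases, so it lies in the stated classes. It is stationary and divergence-free. At every sampled point, $x_j=x_{j'}=0$ for all $j\in J$. Hence $u$ and $\nabla^2u$ vanish there, and $\hat R=0$.

At $x=e_j$ with $j\in J$, we have $u_{j'}=r_j=\tanh1$ and $r_{j'}=-\nu\tanh''(1)$. The squares of $\tanh1$ and $\tanh''(1)$ both exceed $2/5$. So each missed interior atom adds at least $(1+\nu^2)/(10N_r)$ to $R$, and each missed initial atom adds at least $\lambda_1/(10N_0)$. \qed

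\subsection{Proof of Theorem~\ref{thm:solution}}

We use an energy estimate, as in \cite{deryck}, together with the Hodge decomposition, as in \cite{biswas}. In this proof, norms and inner products are those of $L^2$ on the torus at a fixed time.

Let $v=u-u^*$ and $\chi=\nabla\cdot u=\nabla\cdot v$. Decompose $v=w+\nabla\varphi$ orthogonally, with $\nabla\cdot w=0$. Fourier series give $\|\nabla\varphi\|\le\|\operatorname{Hess}\varphi\|=\|\chi\|$. In particular $\|v\|^2\le\|w\|^2+\|\chi\|^2$. The error satisfies
\[
\partial_tv+(u\cdot\nabla)v+(v\cdot\nabla)u^*+\nabla(p-p^*)-\nu\nabla^2v=r .
\]
Pair this with $w$. The first term gives $\frac12\frac{d}{dt}\|w\|^2$, the pressure term vanishes, and the viscous term gives $\nu\|\nabla w\|^2\ge0$. Writing $w=v-\nabla\varphi$ and integrating by parts,
\[
-\langle(u\cdot\nabla)v,w\rangle=\frac12\int\chi|v|^2-\int\chi\,v\cdot\nabla\varphi-\int v\cdot(u\cdot\nabla)\nabla\varphi\le\frac52U_*\|\chi\|\|v\| .
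\]
Here we used $|u|,|v|\le U_*$, which follows from \eqref{eq:structure}, and $\|\nabla\varphi\|\le\|v\|$. With $a=2G_*+2$, we get
\[
\frac d{dt}\|w\|^2\le2\|r\|\|v\|+5U_*\|\chi\|\|v\|+2G_*\|v\|^2\le a\|w\|^2+\|r\|^2+(7U_*^2+a)\|\chi\|^2 .
\]
Gr\"onwall's inequality now yields
\[
\int_0^1\|v\|^2dt\le e^a\Big(\|v(0)\|^2+\int_0^1\|r\|^2dt+(7U_*^2+a+1)\int_0^1\|\chi\|^2dt\Big)\le C_*^2R .
\]
The claim follows from \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:plain}}

The $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$ have sup-norm $\epsilon$-nets of cardinality $\exp(C/\epsilon)$ \cite{kt}. So the $1$-Lipschitz maps $\R\to\R$ fixing $0$ form a $C$-regular family. Apply Lemma~\ref{lem:gate} with $q=1$, $Y_1(i)=x_i$, $U_l=W_l/s_l$ and $b_l=0$, taking $G_l$ to be the $l$-th preactivation divided by $s_1\cdots s_l$. It shows that $\mathcal H/S$ is $\Gamma$-small with $\Gamma=C\sqrt L\,Q\log^{7/2}(3nQ)$.

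For a class bounded by $1$ with empirical $L^2$ covering numbers $\mathcal N(\epsilon)$, Dudley's inequality bounds the Rademacher complexity by $4a+12n^{-1/2}\int_a^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$ for every $a\in(0,1]$; see \cite{bartlett}. Taking $a=n^{-1/2}$ gives $C\Gamma\xi/\sqrt n$. \qed

\section{Lemmas Towards the Generalization Bound}\label{sec:lemmas}

Two observations are used repeatedly. First, the unit ball of signals has an $\epsilon$-net of log-cardinality at most $3n\log(3/\epsilon)$. This is at most $9/\epsilon^2$ when $\epsilon\le1/n$, so in proving smallness we may assume $\epsilon>1/n$.

Second, a $\Gamma$-small set $\cA$ has \emph{shrunken approximations}. For each integer $\tau\ge1$, fix a $2^{-\tau}$-net of log-cardinality at most $4^\tau\Gamma^2$. Given $x\in\cA$, take a nearest net point. Move each of its $n$ values a distance $2^{-\tau}$ towards the origin, stopping if the origin is reached, and call the result $x^\tau$. Put $x^0=0$ and $\Delta_\tau x=x^\tau-x^{\tau-1}$. For every $i$,
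\begin{equation}\label{eq:shrink}
|x^\tau(i)|\le|x(i)|,\qquad|x^\tau(i)-x(i)|\le2^{1-\tau},\qquad|\Delta_\tau x(i)|\le\min\{6\cdot2^{-\tau},\,2|x(i)|\}.
\end{equation}
As $x$ ranges over $\cA$, the pair $(x^{\tau-1},x^\tau)$ takes at most $\exp(2\cdot4^\tau\Gamma^2)$ values.

\subsection{Proof of Lemma~\ref{lem:linear}}

We use the perceptron argument. Start from $v'=0$. While some column $y$ of some $Y(i)$ has $|\langle v-v',y\rangle|>\epsilon/2$, add $\pm\epsilon y/2$ to $v'$, with the sign of this inner product. Since $|y|\le1$, each step lowers $|v-v'|^2$ by at least $\epsilon^2/4$. The process stops within $4/\epsilon^2$ steps, and then $\|(v-v')^\top Y\|\le\sqrt3\,\epsilon/2$. There are at most $(6n+1)^{4/\epsilon^2}$ possible outcomes. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

Put $k_\tau=4^{T-\tau}$ for $1\le\tau\le T$. Let $\cY$ consist of the arrays that have, for each $\tau$, a block of $k_\tau$ rows of the form $\Delta_\tau x/\sqrt{k_\tau}$ with $x\in\cA$. Then $\log|\cY|\le\sum_\tau 2k_\tau4^\tau\Gamma^2=2T4^T\Gamma^2$.

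Fix $\tau$, and draw $J_1,\dots,J_{k_\tau}$ independently from $\pi$. Put $b=6\cdot2^{-T}$ and
\[
Z_i=\Big\|\frac1{k_\tau}\sum_a(c_{J_a}\otimes\Delta_\tau x_{J_a})(i)-\sum_j\pi_j(c_j\otimes\Delta_\tau x_j)(i)\Big\|_F,\qquad
Z_i'=\frac1{k_\tau}\sum_a|\Delta_\tau x_{J_a}(i)|^2 .
\]
By \eqref{eq:shrink}, each sampled matrix has Frobenius norm at most $b\sqrt{k_\tau}$. Hence $\E Z_i\le(\E Z_i^2)^{1/2}\le b$, and changing one draw changes $Z_i$ by at most $2b/\sqrt{k_\tau}$. McDiarmid's inequality gives
\[
\Pr\big(Z_i>b(1+\sqrt{2\xi})\big)\le e^{-\xi}.
\]
The variable $Z_i'$ is a sum of independent terms in $[0,b^2]$, and $\E Z_i'\le4\mu^2$ by \eqref{eq:shrink}. Since $e^y\le1+2y$ on $[0,1]$, we have $\E\exp(Z_i'/b^2)\le\exp(8\mu^2/b^2)$. Therefore
\[
\Pr\big(Z_i'>8\mu^2+b^2\xi\big)\le e^{-\xi}.
\]
As $2ne^{-\xi}=2/3$, some draw avoids all $2n$ of these events.

Fix such a draw for each $\tau$. Let $Y$ have the rows $\Delta_\tau x_{J_a}/\sqrt{k_\tau}$, and let $V$ have the corresponding columns $c_{J_a}/\sqrt{k_\tau}$. Then $\|V\|_F^2\le T$ and $\|Y\|^2\le T(8\mu^2+b^2\xi)$, which gives the second estimate.

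Since $x^T=\sum_{\tau\le T}\Delta_\tau x$, the error in the first estimate is at most $Tb(1+\sqrt{2\xi})+2^{1-T}$. This is at most $(14.5\,T\sqrt\xi+2)2^{-T}$, which suffices for $T\ge4$. For $T\le3$ the claimed error bound exceeds $1$, so we may instead take $V=0$. In both cases $V$ depends only on $T$ when all $c_j=1$. \qed

\subsection{Proof of Lemma~\ref{lem:hull}}

Let $\cA$ be the given set and let $1/n<\epsilon\le1$. Take the least $T\ge1$ with $15T\sqrt\xi\,2^{-T}\le\epsilon$. Then $T\le C\xi$ and $2^T\le30T\sqrt\xi/\epsilon$. Apply Lemma~\ref{lem:sparse} to $\cA\cup(-\cA)$ with all $c_j=1$. The signals $VY$ with $Y\in\cY$ form an $\epsilon$-net of the hull. Its log-cardinality is at most $CT4^T\Gamma^2\le C\xi^4\Gamma^2/\epsilon^2$. \qed

\subsection{Proof of Lemma~\ref{lem:gate}}

Since $\kappa_L=1$, we have $Q=\sum_{l<L}\kappa_l\kappa_{l+1}$. Let $1/n<\epsilon\le1$, and take the least $T\ge1$ with
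\begin{equation}\label{eq:T}
2\cdot10^4\,Q\,T^2\sqrt\xi\,2^{-T}\le\epsilon .
\end{equation}
Then $T\le C\zeta$ and $2^T\le CQT^2\sqrt\xi/\epsilon$. Define
\[
\Lambda_l=40T\kappa_l,\qquad\gamma_1=0,\qquad\gamma_{l+1}=(1+1/L)\gamma_l+2400\,\kappa_l\kappa_{l+1}T^2\sqrt\xi\,2^{-T}.
\]
By \eqref{eq:T} and $(1+1/L)^L\le e$, we have $\gamma_l\le\epsilon/2$ for all $l\le L$.

We construct by induction families $\cY_l$ of arrays of norm at most $1$, with $\log|\cY_l|\le C(l-1)\zeta T4^T$. They will have the property that every admissible sequence admits $Y\in\cY_l$ and a matrix $V$ with
\begin{equation}\label{eq:ind}
\|V\|_F\le\Lambda_l,\qquad\|G_l-VY\|\le\gamma_l .
\end{equation}
Only $Y$ is restricted to a finite set. For $l=1$, take $\cY_1=\{Y_1\}$ and $V=U_1$.

\paragraph{The next family.}
For $Y\in\cY_l$, let
\[
\cA_Y=\big\{\tfrac12\Phi(v^\top Y):\Phi\in\cG_l,\ |v|\le1\big\}.
\]
Gates are $2$-Lipschitz. Combining a net of $\cG_l$ with Lemma~\ref{lem:linear} shows that $\cA_Y$ is $C\sqrt\zeta$-small, so Lemma~\ref{lem:sparse} provides a family of arrays for it. Rescale each nonzero array of this family to norm $1$. Then append the row $\iota$ to each array and divide by $\sqrt2$. Let $\cY_{l+1}$ be the union of the resulting families over $Y\in\cY_l$. This adds at most $C\zeta T4^T$ to the log-cardinality.

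\paragraph{Writing the layer as an average.}
Fix a sequence, and $Y,V$ satisfying \eqref{eq:ind}. Then $\|VY\|\le3/2$. Let $v_j^\top$ be row $j$ of $V$, let $\Phi_j$ be the gate used on that row, and let $w_j$ be column $j$ of $U_{l+1}$. Choose a probability vector with
\[
2\pi_j\ge|v_j|^2/\Lambda_l^2+|w_j|^2/\kappa_{l+1}^2 .
\]
Indices with $\pi_j=0$ contribute nothing and are discarded. For the others, put
\[
\rho_j=\Lambda_l\sqrt{2\pi_j},\qquad x_j=\frac{\Phi_j(v_j^\top Y)}{2\rho_j},\qquad c_j=\frac{w_j}{\kappa_{l+1}\sqrt{2\pi_j}} .
\]
Then $|c_j|\le1$. Also $x_j\in\cA_Y$, because $|v_j|\le\rho_j$ and $\cG_l$ is closed under dilations. Moreover,
\[
U_{l+1}\boldsymbol\Phi_l(VY)=4\kappa_{l+1}\Lambda_l\sum_j\pi_j\,c_j\otimes x_j,\qquad
\mu^2=\frac{\|\boldsymbol\Phi_l(VY)\|^2}{8\Lambda_l^2}\le\frac4{\Lambda_l^2}.
\]

\paragraph{Compressing the layer.}
Apply Lemma~\ref{lem:sparse} and multiply its matrix by $4\kappa_{l+1}\Lambda_l$. We obtain $V'$ and $Y'$ with
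\begin{align*}
\|U_{l+1}\boldsymbol\Phi_l(VY)-V'Y'\|&\le2400\,\kappa_l\kappa_{l+1}T^2\sqrt\xi\,2^{-T},\\
\|V'\|_F\|Y'\|&\le4\kappa_{l+1}T\big(6+6\Lambda_l\sqrt\xi\,2^{-T}\big)\le28T\kappa_{l+1}.
\end{align*}
The last step uses \eqref{eq:T}. The factor $\Lambda_l$ has cancelled against $\mu$, which is why the Frobenius norms do not multiply across layers.

Normalize $Y'$ and append $\iota$ as above. This writes $V'Y'+b_{l+1}\otimes\iota=V''Y''$ with $Y''\in\cY_{l+1}$ and
\[
\|V''\|_F^2\le2\big((28T\kappa_{l+1})^2+1\big)\le\Lambda_{l+1}^2 .
\]
Finally, $\|U_{l+1}\boldsymbol\Phi_l(G_l)-U_{l+1}\boldsymbol\Phi_l(VY)\|\le(1+1/L)\gamma_l$. This proves \eqref{eq:ind} for $l+1$.

\paragraph{Counting.}
For $l=L$, the matrix $V$ is a row of norm at most $40T$. For each $Y\in\cY_L$, Lemma~\ref{lem:linear} covers the signals $VY$ to accuracy $\epsilon/2$ with log-cardinality at most $C\xi T^2/\epsilon^2$. We obtain an $\epsilon$-net for the $G_L$ of log-cardinality at most
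\[
CL\zeta T4^T+C\xi T^2/\epsilon^2\le CLQ^2\zeta^7/\epsilon^2 . \qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:jet}}

Put $S_l=s_1\cdots s_l$. We have $\dot g_1=v$ and $\ddot g_1=0$. With coordinatewise products,
\[
\dot g_{l+1}=W_{l+1}\big(\sigma_l'(g_l)\dot g_l\big),\qquad
\ddot g_{l+1}=W_{l+1}\big(\sigma_l'(g_l)\ddot g_l+\sigma_l''(g_l)\dot g_l^2\big).
\]
Also $|g_{l+1}|^2\le s_{l+1}^2(|g_l|^2+1)$. Induction gives
\begin{equation}\label{eq:jetbounds}
|g_l|^2\le S_l^2(C_z^2+l),\qquad|\dot g_l|\le S_l,\qquad|\ddot g_l|\le(l-1)KSS_l .
\end{equation}

Let $P=1/(5KL)=S/D$, and let $\bar y$ denote $y$ clipped to $[-P,P]$. For $\sigma=\sigma_l$, define
\[
\Phi(y_0,y_1,y_2)=\big(\sigma(y_0),\ \sigma'(y_0)\bar y_1,\ \sigma'(y_0)\bar y_2+\sigma''(y_0)\bar y_1^2\big).
\]
On the slab $|y_1|,|y_2|\le P$, the Jacobian of $\Phi$ is almost everywhere $\sigma'(y_0)I$ plus a matrix whose nonzero entries are
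\[
\sigma''(y_0)y_1,\qquad\sigma''(y_0)y_2+\sigma'''(y_0)y_1^2,\qquad2\sigma''(y_0)y_1 .
\]
Their absolute values sum to at most $5KP=1/L$. Clipping is a $1$-Lipschitz map onto the slab, so $\Phi$ is $(1+1/L)$-Lipschitz on $\R^3$. Clearly $\Phi(0)=0$.

We claim that $\cG_l=\{\Phi^\rho:\rho>0\}$ is $C\log(KL)$-regular. The first component of $\Phi^\rho$ is a $1$-Lipschitz function of one variable vanishing at $0$, so it has $\epsilon$-nets of log-cardinality $C/\epsilon$. Let $\Psi^\rho$ denote the other two components, and let $|y|\le1$.
\begin{itemize}
\item If $\rho\le\epsilon P$, no clipping occurs and $|\Psi^\rho(y)-\sigma'(0)(y_1,y_2)|\le3K\rho\le\epsilon$.
\item If $\rho\ge1/\epsilon$, then $|\Psi^\rho(y)|\le(2P+KP^2)/\rho\le\epsilon$.
\item For all $\rho,\rho'$, the Lipschitz bound gives $|\Psi^\rho(y)-\Psi^{\rho'}(y)|\le4|\rho-\rho'|/\rho$. So a geometric grid of ratio $1+\epsilon/4$ covers the remaining range, using at most $C\epsilon^{-1}\log(1/(\epsilon^2P))$ points.
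\end{itemize}
Combining these nets proves the claim.

Consider the array $X_l=(g_l,\dot g_l/D,\ddot g_l/D^2)$, which has one row per neuron. By \eqref{eq:jetbounds}, its last two columns have norm at most $P$ at each sample point. Hence clipping is inactive, $\|X_l\|\le S_lB$, and
\[
X_{l+1}=W_{l+1}\Phi(X_l)+b_{l+1}\otimes\iota,\qquad\iota\equiv(1,0,0).
\]
Thus $G_l=X_l/(S_lB)$ obeys the recursion of Lemma~\ref{lem:gate}, with gates $\Phi^{S_lB}$, matrices $W_{l+1}/s_{l+1}$ and biases $b_{l+1}/(S_{l+1}B)$.

For the first layer, let $Y_1$ have a row $(y,0,0)/B$ for each coordinate $y$ of $(z,1)$, and one further row $(0,1/D,0)/B$. Then $\|Y_1\|\le1$, and $G_1=U_1Y_1$ with $U_1=[\bar W_1\ \ v]/s_1$ and $\|U_1\|_F\le2\kappa_1$. The last matrix is a single row of norm at most $1$. Apply Lemma~\ref{lem:gate} with $2\kappa_1$ in place of $\kappa_1$. Since $L\le2Q$, we have $\zeta\le C\log(3nKQ)$. The members of $\cJ$ are the coordinates of the signals $G_L$, which completes the proof. \qed

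\subsection{Proof of Lemma~\ref{lem:dev}}

Draw an independent second sample $(z_i')$, with empirical norm $\|\cdot\|_{N'}$. Fix $f$ and let $b=\|f\|_{L^2(\cD)}$. If $b>0$, then $|f|\le1$ gives
\[
\E(\|f\|_{N'}-b)^2\le\operatorname{Var}(\|f\|_{N'}^2)/b^2\le1/N .
\]
So $|\|f\|_{N'}-b|\le2/\sqrt N$ with probability at least $3/4$, and this is trivial if $b=0$. Conditioning on the first sample, we get for every $y>0$
\begin{equation}\label{eq:ghost}
\Pr\Big(\sup_f\dev(f)>y+2/\sqrt N\Big)\le\frac43\Pr\Big(\sup_f\big|\|f\|_N-\|f\|_{N'}\big|>y\Big).
\end{equation}

Swapping $z_i$ with $z_i'$ according to independent signs $\epsilon_i$ preserves the joint law. Condition on the $2N$ points and put
\[
X(h)=\frac1N\sum_i\epsilon_i\big(h(z_i)-h(z_i')\big),\qquad\|h\|_*^2=\|h\|_N^2+\|h\|_{N'}^2 .
\]
The norm $\|\cdot\|_*$ is unchanged by the swaps. After swapping, the two empirical norms of $f$ differ by at most $|X(f^2)|/\|f\|_*$, with $0/0=0$. We always have $|X(h)|\le\sqrt2\|h\|_*$, and Hoeffding's inequality gives
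\[
\Pr\big(|X(h)|>2\|h\|_*\sqrt{y/N}\big)\le2e^{-y}.
\]

Take shrunken approximations on the $2N$ points, written $f_\tau$ here to distinguish them from powers. Let $T=\lceil\log_2(2N)\rceil$ and $h_\tau=f_\tau^2-f_{\tau-1}^2$. By \eqref{eq:shrink}, pointwise,
\[
|h_\tau|\le12\cdot2^{-\tau}|f|,\qquad|f^2-f_T^2|\le4\cdot2^{-T}|f| .
\]
There are at most $\exp(2\cdot4^\tau\Gamma^2)$ possible $h_\tau$. Take a union bound with $y_\tau=2\cdot4^\tau\Gamma^2+\tau+\log(3/\eta)$. With probability at least $1-\eta/2$, every $f\in\cF$ satisfies
\[
\frac{|X(f^2)|}{\|f\|_*}\le\sum_{\tau=1}^T24\cdot2^{-\tau}\sqrt{\frac{y_\tau}N}+6\cdot2^{-T}
\le C\,\frac{\Gamma\log(3N)+\sqrt{\log(1/\eta)}}{\sqrt N}.
\]
Together with \eqref{eq:ghost}, this proves the lemma. \qed

\section{Conclusion}\label{sec:conclusion}

Norm constraints control the Navier-Stokes PINN risk at every depth, independently of the widths and the dimension, and at a rate that is optimal in the number of collocation points up to logarithms. This answers the question of \cite{source} about deeper nets. Theorem~\ref{thm:solution} answers their question about the true solution for classical periodic flows, in terms of the observed training loss.

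Several questions remain. Our upper and lower bounds do not match in the powers of the $\kappa_l$, and we have not optimized the powers of $L$ or of the logarithms. It would be useful to combine the rate of Theorem~\ref{thm:plain} with the better depth dependence of \cite{shamir}. We do not show that training reaches a small empirical risk, nor do we estimate the norms needed to approximate a given flow. Finally, extending Theorem~\ref{thm:solution} to domains with walls requires a boundary loss and a stability estimate adapted to it.

\end{document}
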